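# Hip Energized Hopping in Waltz Time: Period Three Gaits of an Upright, Lightly Damped Monoped

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monoped with a passive, damped leg can be energized by leaning its body, because the hip torque that holds the pitch then does net work. We ask whether the lean is necessary. We study the exact planar model, with gravity and finite leg stiffness, when the mass center is held directly above (or below) the hip and the touchdown angle is the only free input. The hip is assumed to stay farther from the ground than from the mass center. At every stiffness and every positive damping, a forward step consisting of a single bounce loses speed or height, so it cannot be repeated. Near almost every lossless running gait with peak leg force above twice body weight, and for light damping, period two is impossible as well. Yet every period $N\ge3$ occurs there and can be exponentially stabilized. The power comes from the third moment of the step-to-step changes in forward kinetic energy. If these changes are at most $h$, the largest damping that any nearby stepping sequence can overcome is asymptotically $|C|h^3/4$, where $C\ne0$ depends on the reference gait. A waltz of one strong step followed by two weak ones attains this bound.

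## 1 Introduction

A robot whose leg is a passive spring and damper must obtain its energy elsewhere. Rozen-Levy, McMahon and Koditschek (2026) obtain it from posture. They place the mass center ahead of the hip, so that the torque needed to hold the pitch has a nonzero mean and drives the gait. Their predicted steady state energy grows with this horizontal offset. They also prove, for a pitch locked model with simplified gravity, that a period one gait with a net hip torque must step asymmetrically.

This account leaves out the upright posture. With the mass center directly above the hip, the pitch stabilizing torque integrates to zero over any periodic motion. The torque itself does not vanish, however, since it must still cancel the moment of the leg force. Can it power a gait?

We show that it can when the damping is light, and that near almost every lossless run in a broad family this takes at least three steps. The robot spends forward speed in one large step and recovers it in two small ones, or the reverse. The body never pitches, the leg is never actuated, and the ground force always points at the mass center.

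### 1.1 Background Literature

Hip actuated running on a lossy leg was studied by Cherouvim and Papadopoulos (2005) and by Ankaralı and Saranlı (2010), among others. Models with a trunk often aim the ground force at a virtual pivot point (Maus et al. 2010). Drama and Badri-Spröwitz (2019) simulate such models with a damped leg and a forward lean. Poulakakis and Grizzle (2009) embed a conservative spring-loaded inverted pendulum (SLIP) in a trunk model by actuating the leg as well as the hip.

The closest work is that of Sever, Karagöz and Ankaralı (2026), who aim the ground force at the mass center, as we do. They observe that the resulting field is not conservative, and prove that time reversal symmetry gives families of lossless upright gaits. They show numerically that a lean changes the energy of these gaits. To regulate energy at upright posture they command negative damping, which needs a leg actuator. We start from their force law and their symmetric gaits, and show that foot placement can replace that actuator when the losses are small.

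Several of our ideas have precedents. Symmetric steps and mirror image pairs of steps go back to Raibert (1986). Berry and Shukla (2012) study nonconservative positional forces in general. Our normal form parallels the fact that a time-symmetric integrator has a local error of odd order. Yoshida (1990) composes three steps to cancel that error, whereas we compose three steps to keep it and cancel the displacement. Our obstruction to period one is a reflection argument in the spirit of Alexandrov's moving planes.

### 1.2 Contributions

**Table 1.** Results and their restrictions. All concern exactly upright motion with the hip higher than the length of its offset.

| Case | Result | Restrictions |
|---|---|---|
| Period one | Impossible (Theorem 2) | Single bounce; any stiffness and positive damping |
| Period two | Impossible (Theorem 1) | Light damping; near a generic lossless gait with peak force above twice body weight |
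| Period $N\ge3$ | Exists and can be stabilized (Theorem 1) | As for period two |
| Arbitrary stepping | Sharp cubic damping bound (Theorem 1) | As for period two |
| Rigid leg, periods one and two | Impossible (Proposition 4) | Impact model; any restitution below one |

**A Global Obstruction:** A single forward bounce cannot preserve both speed and height. The proof has no small parameter and does not approximate gravity.

**Hip Energized Gaits Without a Lean:** Within the restrictions of Table 1, we construct exponentially stable gaits of the full 3 DoF model whose net hip torque per cycle is zero. The leg need not be stiff.

**The Optimality of Three Steps:** We find the asymptotically largest tolerable damping for each period. No nearby stepping sequence, periodic or not, improves on period three at leading order.

### 1.3 Paper Overview

Section 2 presents the model, states the main theorem, and then establishes the results on which its proof rests. Section 3 explains the mechanism with a rigid leg and discusses its size and limitations. Two computations are deferred to the appendices. We report no simulations or experiments.

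## 2 Model and Formal Analysis

### 2.1 Upright SLIP with Attitude

#### 2.1.1 Stance Dynamics

We use the unsimplified model of Rozen-Levy et al. (2026): a rigid body of pitch inertia $I$ on a massless leg whose toe is pinned in stance. Units are chosen so that the mass and the leg rest length equal one.

With the toe at the origin, the hip is at $(x,y)=r(\sin\theta,\cos\theta)$ and the mass center is at $(x,y)+d(\sin\varphi,\cos\varphi)$. Thus the pitch $\varphi$ is measured from upright, and $d<0$ places the mass center below the hip. The leg force and the ground force are

$$F_s=k(1-r)-b\dot r,\qquad F=F_s(\sin\theta,\cos\theta)+\frac{\tau}{r}(\cos\theta,-\sin\theta),$$

where $\tau$ is the hip torque. The mass center has acceleration $F-(0,g)$, and

$$I\ddot\varphi=dF_s\sin(\varphi-\theta)-\tau\Big(1+\frac dr\cos(\varphi-\theta)\Big).\tag{1}$$

We assume $y>|d|$ in stance. A motion is *upright* if $\varphi\equiv0$. By (1) this determines the torque, and the dynamics become

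$$\ddot x=\lambda x,\qquad \ddot y=\lambda(y+d)-g,\qquad \tau=-d\lambda x,\tag{2}$$

$$\lambda=\frac{F_s}{W},\qquad W=r+\frac{dy}{r}>0.$$

In particular $\int\tau\,dt=-d\,\Delta\dot x$, which vanishes over any period.

#### 2.1.2 Hybrid Structure

In flight the leg returns to rest length and is placed at a chosen touchdown angle. Stance begins when the descending toe meets the ground, and ends when $F_s$ returns to zero. This differs from the liftoff rule $r=1$ of Rozen-Levy et al., and ensures that the ground never pulls.

Flight preserves the *apex state* $A=(K,Y)$, where

$$K=\tfrac12\dot x^2,\qquad Y=gy+\tfrac12\dot y^2 .$$

These measure speed and apex height. In stance,

$$\dot K=\lambda x\dot x,\qquad \dot Y=\lambda(y+d)\dot y.\tag{3}$$

We write $s=\Delta K$ for the change of $K$ over one step. When $b=0$, system (2) has the reversing symmetry $(x,t)\mapsto(-x,-t)$, which turns a step from $A$ to $A'$ into a step from $A'$ to $A$.

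#### 2.1.3 Lossless Reference Gaits

Let $b=0$, and start at the bottom state $(x,y,\dot x,\dot y)=(0,y_0,u,0)$ with $q=(y_0,u)$ in

$$\mathcal G=\{\,|d|<y_0<1-2g/k,\ \ u>0\,\}.$$

The upper bound says that the peak leg force exceeds twice body weight. Since $\ddot r\ge k(1-r)-g$, we have $\ddot r>0$ initially. For as long as $r\le1$ is increasing,

$$\tfrac12\dot r^2\ge(r-y_0)\big(\tfrac12k(1-y_0)-g\big).\tag{4}$$

Hence the leg extends monotonically and reaches $r=1$ transversally, for every $q\in\mathcal G$.

We call $q$ a *running gait* if also $\dot y>0$ from the bottom up to and including liftoff. The reversing symmetry then closes the stance into a period one orbit. Running gaits form an open subset of $\mathcal G$, which contains $(y_0,u)$ for each $y_0$ and all sufficiently small $u$.

An infinite sequence of forward upright steps is an *$\epsilon$-close motion* if all its apex states and touchdown angles are within $\epsilon$ of those of $q$.

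### 2.2 Existence and Optimality of Upright Gaits

For $N\ge3$ define

$$\mu_N=\max_{1\le j<N/2}\frac{j(N-2j)}{(N-j)^2}.$$

The fraction equals $\xi(1-\xi)$ with $\xi=j/(N-j)$. Thus $0<\mu_N\le\frac14$, with equality exactly when three divides $N$.

**Theorem 1 (Upright Hip Energized Hopping).** *Let $0<|d|<1-2g/k$. For every running gait $q\in\mathcal G$ outside a closed set of measure zero, there is a constant $C\ne0$ with the following property. For each $\nu>0$ there are $\epsilon>0$ and $h_3,h_4,\ldots>0$ such that, for $0<b\le\epsilon$:*

1. *No $\epsilon$-close motion has period one or two.*
2. *Every $\epsilon$-close motion with all $|s_n|\le h$ satisfies*
$$\limsup_{n\to\infty}\Big|\,b-\frac Cn\sum_{i=1}^n s_i^3\Big|\le\nu|C|h^3.\tag{5}$$
3. *Every such motion satisfies $b\le(\frac14+\nu)|C|h^3$. If it has period $N\ge3$, then $b\le(\mu_N+\nu)|C|h^3$.*
4. *Conversely, let $N\ge3$, $0<h\le h_N$ and $b\le(\mu_N-\nu)|C|h^3$. Then there is an $\epsilon$-close gait of least period $N$ with all $|s_n|\le h$. Feedback through the hip torque and touchdown angle makes it locally exponentially stable in the full 3 DoF model.*

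*For $N=3$ the increments of this gait are $(\sigma,-\sigma/2,-\sigma/2)$, with $\sigma\sim(4b/C)^{1/3}$ as $b\to0$.*

*Proof.* By Proposition 2, the gaits that are not regular in the sense of Section 2.4 lie in a closed set of measure zero. At a regular gait, Proposition 1 provides coordinates $(K,H)$ in which every nearby step obeys

$$\Delta H=\hat\kappa(A,s)\,s^3-\hat\ell(A,s,b)\,b.\tag{6}$$

The coefficients are analytic and take values $\kappa\ne0$ and $\ell>0$ at the reference gait. Set $C=\kappa/\ell$.

(1) Let $\Phi_{K,s,b}(H)$ be the value of $H$ after the step from $(K,H)$ with increment $s$. By (6) it is increasing in $H$, and $\Phi_{K,s,b}<\Phi_{K,s,0}$ for $b>0$. A nearby step is determined by $(A,s)$, so the reversing symmetry gives $\Phi_{K+s,-s,0}\circ\Phi_{K,s,0}=\mathrm{id}$. Therefore

$$\Phi_{K+s,-s,b}\big(\Phi_{K,s,b}(H)\big)<H.$$

Any two steps that restore $K$ thus lower $H$. This excludes both periods.

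(2) Let $\eta=\min(\nu,1)/3$. For small $\epsilon$, (6) reads

$$\Delta H_n/\ell=(C+e_n)s_n^3-(1+f_n)b,\qquad |e_n|\le\eta|C|,\quad|f_n|\le\eta.$$

Since $H$ stays bounded, averaging shows that the left side of (5) is at most $\eta(|C|h^3+b)$. It follows that $b\le2|C|h^3$, and then (5) follows.

(3) For $|s|\le h$ we have Chebyshev's inequality $|4s^3-3h^2s|\le h^3$. The partial sums of $s_n$ are bounded because $K$ is bounded. Hence the average of $s_n^3$ is asymptotically at most $h^3/4$ in magnitude. For period $N$, Lemma 1 replaces $\frac14$ by $\mu_N$. Now apply (5).

(4) Proposition 3 gives a stable gait of least period $N$ whose largest increment satisfies $|\sigma|^3=(1+o(1))\,b/(\mu_N|C|)$ as $b\to0$. For small $h_N$ this gait is $\epsilon$-close and $|\sigma|\le h$. The same proposition gives the final assertion. ∎

**Lemma 1 (Extremal Step Patterns).** *Let $N\ge3$. If $\omega_1+\dots+\omega_N=0$ and all $|\omega_i|\le1$, then $|\frac1N\sum\omega_i^3|\le\mu_N$. Equality holds for $j$ entries equal to $1$ followed by $N-j$ entries equal to $-j/(N-j)$, where $j$ attains the maximum defining $\mu_N$.*

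*Proof.* See Appendix B. ∎

### 2.3 The Impossibility of Period One

This section needs neither light damping nor proximity to a reference gait.

**Definition 1.** An upright stance on $[t_-,t_+]$, with $y>|d|$, is a *single bounce* if:

- there is $t_b\in(t_-,t_+)$ with $\dot y<0$ on $[t_-,t_b)$ and $\dot y>0$ on $(t_b,t_+]$;
- $F_s$ is positive on $(t_-,t_+)$, and is first nondecreasing and then nonincreasing (the first phase may be empty).

**Theorem 2 (A Single Bounce Loses Speed or Height).** *Let $k,b>0$. Every single bounce with $\dot x>0$ has $\Delta K<0$ or $\Delta Y<0$. No upright period one gait has a single bounce as its stance.*

The proof folds the stance about the vertical through the toe and compares its outgoing part with its incoming part. Note first that $r<1$ on $(t_-,t_+]$, because $1-r$ starts at zero and satisfies $b\frac{d}{dt}(1-r)+k(1-r)=F_s>0$.

**Lemma 2.** *In a single bounce with $\dot x>0$, let $t>t_b$ and $x(t)>0$. If $t'<t$, $|x(t')|\le x(t)$ and $y(t')\le y(t)$, then $t'>t_-$ and $\lambda(t)<\lambda(t')$.*

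*Proof.* We have $r(t')\le r(t)<1$, so $t'>t_-$ and $F_s(t')>0$. Also $\dot r(t)>0$. On $y>|d|$ the function $W$ is strictly increasing in $|x|$ and in $y$, since

$$\frac{\partial W}{\partial|x|}=\frac{|x|(r^2-dy)}{r^3},\qquad\frac{\partial W}{\partial y}=\frac{yr^2+dx^2}{r^3}.$$

Thus $W(t')\le W(t)$. If $\dot r(t')\le0$, then $F_s(t)<F_s(t')$ and we are done.

Suppose $\dot r(t')>0$. The minimum of $r$ on $[t_-,t']$ is attained at an interior time, where $F_s$ exceeds $F_s(t')$. So the force has already peaked, and $F_s(t)\le F_s(t')$. Moreover $W(t')<W(t)$. Indeed, equality would give $x(t')=-x(t)$ and $y(t')=y(t)$, hence $t'<t_b$ and $\dot r(t')<0$. ∎

*Proof of Theorem 2.* If $x(t_+)\le0$, then $\Delta K<0$ by (3). Otherwise let $t_0$ be the first time with $x\ge0$, and put $t_*=\max(t_0,t_b)$. For $t\in(t_*,t_+]$ define

$$a(t)=\min\{t':x(t')\ge-x(t)\},\qquad c(t)=\min\{t':y(t')\le y(t)\}.$$

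These functions are continuous, with $a\le t_0$ and $c<t_b$. Lemma 2 applies to $t'=\max(a,c)$. In particular this time exceeds $t_-$, so it satisfies its defining inequality with equality and is differentiable through that equation.

Put $U(t)=K(t)-K(a(t))$ and $V(t)=Y(t)-Y(c(t))$. By (3) and Lemma 2,

$$\begin{aligned}\dot U&=x\dot x\,\big(\lambda(t)-\lambda(a)\big)<0&&\text{when }a\ge c,\\ \dot V&=(y+d)\dot y\,\big(\lambda(t)-\lambda(c)\big)<0&&\text{when }c\ge a.\end{aligned}\tag{7}$$

We claim that throughout $(t_*,t_+]$,

$$a\ge c\ \Rightarrow\ U<0,\qquad c\ge a\ \Rightarrow\ V<0.\tag{8}$$

*The claim holds just after $t_*$.* If $t_0>t_b$, then $a>c$ there and $U$ decreases from zero. If $t_b>t_0$, then $c>a$ there and $V$ decreases from zero.

If $t_0=t_b$, then at $t_*$ we have $\dot r=\dot W=0$ and $\ddot r=\dot x^2/y+\ddot y>0$. Hence $\dot\lambda=-b\ddot r/W<0$ near $t_*$. Both $a$ and $c$ lie just before $t_*$, so both formulas in (7) apply, and $U$ and $V$ both decrease from zero.

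*The claim never fails.* The set where (8) fails is closed, so suppose that $t$ is its first point. If $a(t)\ne c(t)$, then (7) shows that (8) already fails just before $t$, a contradiction.

If $a(t)=c(t)$, then $\dot U(t)$ and $\dot V(t)$ are both negative. Set

$$p_1=-\dot a(t)=\frac{\dot x(t)}{\dot x(a)},\qquad p_2=-\dot c(t)=\frac{\dot y(t)}{|\dot y(c)|}.$$

Then $U(t)\ge0$ exactly when $p_1\ge1$, and $V(t)\ge0$ exactly when $p_2\ge1$. Failure at $t$ means $\max(p_1,p_2)\ge1$. There are three cases.

- If $p_1>p_2$, then $a>c$ and $U>0$ just before $t$.
- If $p_2>p_1$, then $c>a$ and $V>0$ just before $t$.
- If $p_1=p_2$, then $U$ and $V$ are both positive just before $t$.

Each case gives an earlier failure. This proves (8).

*Conclusion.* By (3), $K$ decreases while $x<0$, and $Y$ decreases while $\dot y<0$. So (8) at $t_+$ gives either $K(t_+)<K(a)\le K(t_-)$ or $Y(t_+)<Y(c)\le Y(t_-)$.

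Finally, a period one gait has $\int\lambda x\,dt=0$, so $x$ vanishes at some time. Since $\ddot x=\lambda x$ with $\lambda>0$, either $x\equiv0$ or $\dot x$ has a constant strict sign. In the first case $\tau\equiv0$ and the damper removes energy. The second case is excluded by what we have just proved, after a reflection if necessary. ∎

### 2.4 A Normal Form for Nearly Symmetric Steps

#### 2.4.1 Choice of Coordinates

For $q=(y_0,u)\in\mathcal G$ and small $v$, consider the stance through the state $(0,y_0,u,v)$. By the transversality in (4), its touchdown and liftoff values of $(K,Y)$ are analytic in $(q,v,b)$ near $v=b=0$. This holds whether or not $q$ is a running gait.

For $b=0$, write the liftoff value as $E(q,v)=(E_K,E_Y)$. By symmetry the touchdown value is $E(q,-v)$. Set

$$A_0=(K_0,Y_0)=E(q,0),\qquad J=\det\partial_qE(q,0),\qquad\alpha=\partial_vE_K(q,0).$$

Suppose $J\alpha\ne0$, and let $M$ be the midpoint of the touchdown and liftoff values. The map $(q,v)\mapsto(M,s)$ has Jacobian $2J\alpha$ at $v=0$, so $(M,s)$ are local coordinates on lossless stances. Reversal fixes $M$ and negates both $s$ and $\Delta Y$. Hence

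$$\Delta Y=-s\,\big(R(M)+R_2(M)s^2+O(s^4)\big).\tag{9}$$

The function $R$ is the rate at which small steps exchange speed for height. With $\mathcal D=\partial_K-R\,\partial_Y$, define

$$\kappa=-R_2+\tfrac1{24}\big(\mathcal D^2R+3R_Y\,\mathcal DR\big),\qquad\ell=-\partial_b\big(\Delta Y+R(A_0)\,\Delta K\big).\tag{10}$$

Here $\kappa$ is evaluated at $A_0$. The derivative defining $\ell$ is taken at $b=0$, with $q$ and $v=0$ held fixed. We call $q$ *regular* if $J$, $\alpha$, $\kappa$ and $\ell$ are all nonzero.

#### 2.4.2 The Cubic Law

**Proposition 1 (Normal Form).** *Let $q$ be a regular running gait. For small $b$, the nearby steps are parametrized analytically by their initial apex state $A$ and increment $s$. There is an analytic function $H$ near $A_0$, with $H(K_0,Y)=Y$, for which (6) holds. Moreover $\hat\kappa(A_0,0)=\kappa$ and $\hat\ell(A_0,0,0)=\ell>0$.*

*Proof.* The apex state and touchdown angle determine the touchdown state. Flowing from there to $x=0$ is a local analytic diffeomorphism onto the variables $(q,v)$. The map $(q,v)\mapsto(A,s)$ has Jacobian $2J\alpha$ at $v=b=0$. This proves the first assertion.

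Let $H$ solve $\mathcal DH=0$ with $H(K_0,Y)=Y$. For $b=0$, expand $H$ about $M$. With $e=(1,-R)$, equation (9) gives

$$\Delta H=s\,\mathcal DH+s^3\Big(-R_2H_Y+\tfrac1{24}\,d^3H(e,e,e)\Big)+O(s^5).$$

The linear term vanishes, so $\Delta H$ is divisible by $s^3$.

A level curve $Y(K)$ of $H$ has $Y''=-\mathcal DR$ and $Y'''=-\mathcal D^2R$. Differentiating $H$ three times along it gives

$$d^3H(e,e,e)+3(H_{KY}-RH_{YY})Y''+H_YY'''=0.$$

Differentiating $H_K=RH_Y$ gives $H_{KY}-RH_{YY}=R_YH_Y$. Since $H_Y(A_0)=1$, the cubic coefficient at $A_0$ is $\kappa$.

The difference between the damped and lossless values of $\Delta H$ at the same $(A,s)$ is divisible by $b$, which yields (6). The lossless $\Delta H$ has zero differential at $s=0$. Its $b$ derivative at the reference gait may therefore be taken at fixed $(q,v)$, where it equals $-\ell$.

It remains to find the sign of $\ell$. On the reference stance, $\dot y$ and $\dot F_s$ each have one zero, and it is simple. Nearby stances are therefore single bounces. By Theorem 2, the step from $A_0$ with $s=0$ and small $b>0$ has $\Delta H=\Delta Y<0$. Thus $\ell\ge0$, and regularity gives $\ell>0$. ∎

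For $d=0$ the lossless model conserves $K+Y$, and $\kappa=0$. The next result shows that every admissible nonzero offset behaves differently, whatever the stiffness.

**Proposition 2 (Almost Every Gait Is Regular).** *If $0<|d|<1-2g/k$, the points of $\mathcal G$ that are not regular lie in the zero set of a nontrivial analytic function on $\mathcal G$. In particular, they lie in a closed set of measure zero.*

*Proof.* See Appendix A. ∎

### 2.5 Stepping Controller and Pitch Stability

Fix $N\ge3$ and the extremal pattern $\omega_1,\dots,\omega_N$ of Lemma 1. We call $N$ consecutive steps a *bar*.

**Proposition 3 (Stable Gaits).** *Let $q$ be a regular running gait. For every sufficiently small $b>0$ there is an upright gait of least period $N$ through $A_0$, with increments $s_i=\sigma\omega_i$ and*

$$\sigma=\Big(\frac{b}{\mu_NC}\Big)^{1/3}\big(1+O(b^{1/3})\big).$$

*Feedback through the hip torque and touchdown angle makes it locally exponentially stable in the full model.*

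*Proof.* **Existence.** Start at $(K_0,H)$ and take the steps $s_i=\sigma\omega_i$. At the end of the bar $K=K_0$ again. By (6), $H$ has changed by

$$\Psi(H,\sigma,b)=\sigma^3P(H,\sigma,b)-b\,Q(H,\sigma,b),$$

where $P$ and $Q$ are analytic and take the values $N\mu_N\kappa$ and $N\ell$ at $(Y_0,0,0)$.

Put $H=Y_0$ and $\sigma=b^{1/3}\zeta$. The equation $\Psi=0$ becomes $\zeta^3P=Q$. At $b=0$ it has the simple real root $\zeta=(\mu_NC)^{-1/3}$. The implicit function theorem, with parameter $b^{1/3}$, gives the gait. Its least period is $N$ because that is the least period of the pattern.

**Stepping.** Fix such a $b$. On the gait,

$$\partial_\sigma\Psi=3N\mu_N\kappa\,\sigma^2+O(\sigma^3)\ne0.$$

So there is a smooth function $\sigma(H)$ near $Y_0$ with $H+\Psi(H,\sigma(H),b)=Y_0$.

The controller measures $H$ at the first apex of each bar. In step $i$ it selects the touchdown angle which, according to Proposition 1, takes the current apex state to

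$$K=K_0+\sigma(H)(\omega_1+\dots+\omega_i).$$

For upright motions near the gait, one bar achieves $K=K_0$, and a second bar achieves $A=A_0$. The upright return map over a bar therefore has a nilpotent Jacobian.

**Pitch.** When $\varphi\not\equiv0$, compute $K$ and $Y$ from the mass center position minus $(0,d)$. The coefficient of $\tau$ in (1) is nonzero, so we can choose $\tau$ to impose

$$I\ddot\varphi=-F_s\,(\gamma^2\varphi+\gamma\dot\varphi),\qquad\gamma>0.$$

Upright motions are invariant under this law, and on them it agrees with (2). All events are transversal. The return map over a bar is thus smooth, with a block triangular Jacobian.

Let $f(t)$ equal $F_s/I$ along the gait in stance and zero in flight. Let $T$ be the duration of a bar and $\bar f>0$ the mean of $f$. The pitch block is the monodromy of

$$\ddot\varphi=-f(t)(\gamma^2\varphi+\gamma\dot\varphi).$$

Variations in event times contribute nothing, because the pitch vector field vanishes on the gait. In the coordinates $(\varphi,\dot\varphi/\gamma)$ this monodromy is

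$$\mathrm{Id}+\gamma T\begin{pmatrix}0&1\\-\bar f&-\bar f\end{pmatrix}+O(\gamma^2).$$

The displayed matrix is Hurwitz, so for small $\gamma$ both eigenvalues of the monodromy lie inside the unit circle. The other diagonal block is nilpotent, which completes the proof. ∎

On these gaits the ground force is $\lambda(x,y+d)$ with $\lambda\ge0$. For small $b$ they therefore respect any friction cone that strictly contains the force directions of the reference gait.

## 3 Discussion

### 3.1 The Mechanism for a Rigid Leg

The source of the energy can be seen in closed form in an impact model, which is not used in the proofs above. Replace stance by an impulse $\Lambda(\sin\theta,\cos\theta+d)$, with $\Lambda>0$ and $\cos\theta>|d|$. Suppose that it turns descent into ascent and obeys $\dot r^+=-e\,\dot r^-$, where $0\le e<1$.

**Proposition 4.** *In this model every step satisfies*

$$\Delta Y+(1+d\sec\theta)\,\Delta K=-\frac{1+d\sec\theta}{1+d\cos\theta}\cdot\frac{1-e^2}{2}\,(\dot r^-)^2,\tag{11}$$

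*and there are no gaits of period one or two.*

*Proof.* Let $(\bar u,\bar v)$ be the mean of the velocities before and after impact. Then

$$\Delta K=\Lambda\bar u\sin\theta,\qquad\Delta Y=\Lambda\bar v(\cos\theta+d).$$

The impact law gives

$$\bar u\sin\theta+\bar v\cos\theta=-\tfrac12(1-e)|\dot r^-|,\qquad\Lambda=\frac{(1+e)|\dot r^-|}{1+d\cos\theta}.$$

Substitution yields (11). A step from velocity and height $(u_1,Y_1)$ to $(u_2,Y_2)$ must also satisfy

$$u_2-u_1=\frac{\sin\theta}{\cos\theta+d}\Big(\sqrt{2(Y_1-g\cos\theta)}+\sqrt{2(Y_2-g\cos\theta)}\Big).$$

The right side is odd and strictly increasing in $\theta$ on its domain. A return step must therefore use the angle $-\theta$. Adding the two instances of (11) equates zero to a negative number. ∎

Equation (11) shows that the exchange rate between speed and height is $1+d\sec\theta$, which depends on the size of the step. For $d>0$, one large braking step buys height at a favorable rate, and two small steps convert that height back into more speed than was spent. A single return step must use the same rate as the outgoing step, and so gains nothing.

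### 3.2 Connection to Asymmetric Gaits

Rozen-Levy et al. connect energization to the asymmetry of each individual step. In an upright robot the required asymmetry belongs to the sequence of steps. The increments $s_n$ have mean zero, and by (5) it is their third moment that pays for the damping.

The waltz proportions are forced near the threshold. Suppose $C>0$ and $b\ge(\frac14-\nu)Ch^3$. By (5), the nonnegative quantity

$$h^3+3h^2s_n-4s_n^3=(h-s_n)(2s_n+h)^2$$

has asymptotic mean at most $8\nu h^3$. For small $\nu$, nearly all increments are thus close to $h$ or to $-h/2$. Their zero mean puts these in the ratio one to two. For $C<0$ the signs are reversed.

### 3.3 Size of the Effect and Limitations

The mechanism is weak. For a rough estimate, expand (11) about a gait with forward speed $u$ and vertical touchdown speed $w$. With $H=Y+(1+d)K$, the leading terms are

$$\Delta H\approx-\frac{d\,uw}{1+d}\,\theta^3-\frac{1-e^2}{2}\,w^2.$$

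A waltz with largest leg angle $\Theta$ then tolerates

$$1-e^2\approx\frac{|d|}{2(1+d)}\,\frac uw\,\Theta^3.$$

For $d=1/4$, $u/w=2$ and $\Theta=0.5$, this is a loss of about 2.5% per bounce. The leg of the Penn Jerboa, with a damping ratio near 0.17, loses far more, so for that robot leaning remains the practical strategy.

Theorem 1 is local. It does not exclude period two gaits whose two stances differ greatly, and it gives no explicit value of $\epsilon$. Both theorems concern exactly constant pitch. Gaits that rock the body are outside their scope.

## 4 Conclusion

A lean is not necessary for hip energized hopping on a lightly damped leg. An upright monoped cannot repeat a single bounce, and near a generic lossless run in the family $\mathcal G$ it cannot repeat a pair of steps either. It can sustain a stable cycle of three, and to leading order no nearby stepping sequence tolerates more damping. It remains to find the largest damping that large steps can overcome, and to determine whether $C$ has a fixed sign on all running gaits with a given offset.

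## Appendix A: Proof of Generic Regularity

This appendix proves Proposition 2. The set $\mathcal G$ is connected, and $J$ and $\alpha$ are analytic on it. By implicit differentiation, $\kappa$ and $\ell$ are polynomials in derivatives of the touchdown and liftoff maps, divided by powers of $J\alpha$. Hence $(J\alpha)^n\kappa\ell$ extends analytically to $\mathcal G$ for large $n$, and vanishes where $J\alpha$ does.

It therefore suffices to find one regular point of $\mathcal G$, which need not be a running gait. We find one at high speed, with $k$ and $d$ fixed.

### A.1 Rescaling

Put $\delta=u^{-2}$, $p=v/u$ and $\beta=bu$, and multiply time by $u$. The stance then solves

$$(x,y)''=\delta\,\big(F-(0,g)\big),\qquad F_s=k(1-r)-\beta r',$$

from position $(0,y_0)$ and velocity $(1,p)$. This system is analytic through $\delta=0$, where the path is the line $y=y_0+px$. It crosses $r=1$ transversally for small $p$.

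For $b=0$, equation (3) gives

$$E=\Big(\frac1{2\delta}+\mathcal A,\ \ gy_0+\frac{p^2}{2\delta}+\mathcal B\Big),\qquad\mathcal A=\int F_x\,dx,\quad\mathcal B=\int F_y\,dy.$$

The integrals run from $x=0$ to liftoff. They are analytic in $(y_0,\delta,p)$ near $\delta=p=0$, and $\mathcal B=O(\delta)$ when $p=0$.

### A.2 The Limiting Exchange Rate

Let $D=r^2+dy$ and $X=\sqrt{1-y_0^2}$. In the remaining integrals, $y=y_0$ and $\lambda=k(1-r)r/D$. Direct differentiation gives

$$x\lambda_y=y\lambda_x-\frac{d\,x\,\lambda}{D}.$$

Since $\lambda$ vanishes at $x=X$, integration by parts yields, at $\delta=p=0$,

$$a_0:=\partial_p\mathcal A=\int_0^Xx^2\lambda_y\,dx=-(y_0+d)\int_0^X\lambda\,\frac{r^2}{D}\,dx<0,$$

$$\partial_p\mathcal B=(y_0+d)\int_0^X\lambda\,dx.$$

The limiting exchange rate $\rho(y_0)=-\partial_p\mathcal B/\partial_p\mathcal A$ is therefore positive and analytic on $(|d|,1)$. Its reciprocal is the $\lambda$-weighted mean of $(1+dy_0/r^2)^{-1}$.

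To see that $\rho$ is not constant, put $y_0=1-t$ and $x=X\xi$, and let $t\to0$. Then

$$y_0/r^2=1+t(1-2\xi^2)+O(t^2).$$

The weight is proportional to $(1-\xi^2)(1+O(t))$, under which $\xi^2$ has mean $\frac15+O(t)$. Hence

$$\rho(1-t)=1+d+\tfrac35\,d\,t+O(t^2).$$

Because $d\ne0$, the zeros of $\rho'$ are isolated. Fix $y_0\in(|d|,1-2g/k)$ with $\rho'(y_0)\ne0$, and let $\delta\to0$.

### A.3 Nonvanishing of $J$, $\alpha$, $\kappa$ and $\ell$

First, $u\alpha=a_0+O(\delta)\ne0$.

Next, at $p=0$ the map

$$(y_0,\delta)\mapsto\Big(Y,\frac1{2K}\Big)=\Big(gy_0+\mathcal B,\ \frac{\delta}{1+2\delta\mathcal A}\Big)$$

has Jacobian $g$ at $\delta=0$. So $J\ne0$ for small $\delta>0$. It also follows that $R$ is analytic in $(Y,1/K)$ up to $1/K=0$. Its derivatives in $(K,Y)$ are therefore bounded, and (10) gives $\kappa=-R_2+O(1)$.

To compute $R_2$, put $z=p^2$. The ratio $-\Delta Y/s$ is analytic in $(y_0,\delta,z)$ and equals $\rho(y_0)$ at $\delta=z=0$. The even parts $\mathcal A_e,\mathcal B_e$ of $\mathcal A,\mathcal B$ are analytic in the same variables, and

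$$M=\Big(\frac1{2\delta}+\mathcal A_e,\ \ gy_0+\frac z{2\delta}+\mathcal B_e\Big).$$

Differentiate in $z$ at $z=0$, holding $M$ fixed. The two components give

$$\delta_z=O(\delta^2)\big(1+|\partial_zy_0|\big),\qquad\big(g+O(\delta)\big)\partial_zy_0=-\frac1{2\delta}+O\big(1+|\delta_z|\big).$$

Thus $\partial_zy_0=-1/(2g\delta)+O(1)$ and $\delta_z=O(\delta)$. Consequently

$$\partial_z(-\Delta Y/s)=-\frac{\rho'(y_0)}{2g\delta}+O(1),\qquad\partial_z(s^2)=4a_0^2+O(\delta).$$

By (9), $R_2$ is the quotient of these two derivatives. Hence

$$\kappa=\frac{\rho'(y_0)}{8g\,a_0^2}\,u^2+O(1)\ne0.$$

Finally, at $\delta=p=0$ the path is horizontal, so $\Delta Y=0$ for every small $\beta$. The damper adds $-\beta x/D$ to $\lambda$. The motion of the liftoff point contributes nothing to first order, because $\lambda$ vanishes there. So $\partial_\beta\Delta K=-\int_{-X}^Xx^2/D\,dx$, and

$$\ell=u\Big(\rho(y_0)\int_{-X}^X\frac{x^2}{D}\,dx+O(\delta)\Big)>0.$$

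Thus $(y_0,u)$ is regular for all large $u$. ∎

## Appendix B: Proof of the Extremal Step Patterns

This appendix proves Lemma 1. By symmetry it suffices to maximize $\sum\omega_i^3$.

The cube is convex on $[0,1]$, so transferring mass between positive entries allows us to assume that at most one entry lies in $(0,1)$. It is concave on $[-1,0]$, so we may replace the nonpositive entries by their mean. We are left with $j\ge0$ entries equal to $1$, one entry $t\in[0,1]$, and $n=N-j-1\ge1$ entries equal to $-(j+t)/n$.

The sum of cubes is

$$f(t)=j+t^3-\frac{(j+t)^3}{n^2}.$$

Its derivative has the sign of $(n-1)t-j$, which is nondecreasing in $t$. Hence $f(t)\le\max(f(0),f(1))$. Each endpoint value is at most

$$i-\frac{i^3}{(N-i)^2}=N\,\frac{i(N-2i)}{(N-i)^2},$$

with $i=j$ for $f(0)$ and $i=j+1$ for $f(1)$. This expression is positive only when $1\le i<N/2$. For those $i$, it is attained by the admissible pattern of $i$ ones and $N-i$ entries equal to $-i/(N-i)$. ∎
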